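# SPARE CAPACITY VERSUS REROUTING IN THE RING LOADING PROBLEM WITH INTEGER DEMAND SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract** We study ring loading with integer demand splitting when unit demands are added and removed one at a time. We ask how many existing units must change direction if the maximum link load is to stay near its current optimum. An optimal solution of the LP relaxation can be maintained by moving at most seven units per change. Integer routings behave differently. On a ring with $n$ nodes, staying within $c$ of the integer optimum takes $\Theta(n^{1/(2c+1)})$ reroutings per change, for each fixed integer $c\ge0$. Staying within $c$ of the rounded-up LP bound takes $\Theta(n^{1/(2c)})$, for each fixed integer $c\ge1$. The upper bounds hold for every single change, by a rule that depends only on the current instance. The lower bounds hold on average, for one sequence of additions that is known in advance. A constant average number of reroutings requires $c=\Omega(\log n)$ and is achievable with $c=O(\log^2 n)$.

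**Keywords:** Network flow, discrete optimization, ring loading problem, rerouting, sensitivity analysis

## 1. Introduction

A bidirectional self-healing ring carries circuits that stay in service for a long time, while the set of circuits changes as orders arrive and expire. Moving a working circuit to the other side of the ring requires reconfiguration and may interrupt service. An operator therefore wants to economize on both link capacity and reroutings.

The Ring Loading Problem with integer demand splitting (RLP) accounts for capacity only. Each integer demand is divided into a clockwise and a counter-clockwise integer part, so as to minimize the largest link load. We write $z_{RLP}$ for the optimal value, $z_{LP}$ for that of the LP relaxation, and $n$ for the number of nodes.

Vachani et al. [11] solved RLP in polynomial time, and Myung [6] and Wang [12] gave faster algorithms. The underlying cut and parity conditions go back to Okamura and Seymour [7] and Frank [3]. Park, Lee and Park [8] showed that all extreme points of the LP relaxation are half-integral and that $z_{RLP}\le z_{LP}+1$. They also gave a strengthened linear program (LP′) whose rounded-up value is $z_{RLP}$. Their results allow integer bounds on the clockwise part of each demand, which planners use when comparing traffic scenarios.

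The rounding in [8] sends pairwise crossing half-integral demands alternately clockwise and counter-clockwise. One new demand in the middle of the list can therefore reverse half of the others. Is this instability a feature of the method or of the problem? How much of it can be removed by one spare unit of capacity, or by two?

We know of no earlier answer. Havill and Hutson [5] studied online ring routing without rerouting, where a factor of about two in the load is lost. Awerbuch et al. [2] use rerouting in general networks to stay within a logarithmic factor. The closest work with additive guarantees is that of Gupta et al. [4] on discrepancy with recourse; see also [1, Appendix A.2]. The bounds in [4] either allow a number of sign changes at least linear in the dimension, or have polylogarithmic discrepancy. They do not resolve single units of capacity.

We determine the effect of each unit. For an integer $w\ge1$, let

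$$
z_w=\begin{cases} z_{RLP}+(w-1)/2, & w \text{ odd},\\ \lceil z_{LP}\rceil+w/2, & w \text{ even}.\end{cases}
$$

By [8], $z_1\le z_2\le z_3\le\cdots$. Our main result is that, for every fixed $w$, keeping the load at most the current $z_w$ takes $\Theta(n^{1/w})$ reroutings per unit change of demand. The first cases are as follows.

| Load allowed | $z_{RLP}$ | $\lceil z_{LP}\rceil+1$ | $z_{RLP}+1$ | $\lceil z_{LP}\rceil+2$ | $z_{RLP}+2$ |
|---|---|---|---|---|---|
| Reroutings | $\Theta(n)$ | $\Theta(n^{1/2})$ | $\Theta(n^{1/3})$ | $\Theta(n^{1/4})$ | $\Theta(n^{1/5})$ |

Thus the one-unit difference between the two linear programs of [8] changes the exponent at every level.

In section 2 we analyze a greedy sweep, and show that it maintains an LP optimum by moving at most seven units per change. In section 3 we obtain integer routings of load at most $z_w$ with at most $6w\lceil n^{1/w}\rceil+9$ reroutings per change. We also obtain a constant average number of reroutings with $O(\log^2 n)$ spare capacity. All these results allow the bounds of [8]. Section 4 gives the lower bounds, which need no such bounds and no deletions. Section 5 contains concluding remarks and a summary of the algorithm.

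## 2. Analysis of a Sweep Procedure

The nodes are $1,\dots,n$ and the links are $E=\{0,\dots,n-1\}$. Link $e\ge1$ joins $e$ and $e+1$, and link $0$ joins $n$ and $1$. Commodity $k$ has end nodes $o_k<d_k$ and integer demand $r_k$. Its clockwise path is $P_k^+=\{o_k,\dots,d_k-1\}$. Given integers $0\le l_k\le u_k\le r_k$, the problem is

$$
\text{(RLP)}\qquad \min\ z\quad\text{s.t.}\quad \sum_{k:\,e\in P_k^+}x_k+\sum_{k:\,e\notin P_k^+}(r_k-x_k)\le z\ \ (e\in E),\qquad l_k\le x_k\le u_k,\quad x_k\in\mathbb Z .
$$

We view commodity $k$ as $r_k$ unit *circuits*. Of these, $l_k$ are pinned clockwise, $r_k-u_k$ are pinned counter-clockwise, and the rest are *free*. A free circuit *covers* the links of its clockwise path.

**Definition 1** An *update* adds or removes one circuit, free or pinned. A circuit is *rerouted* in an update if it is present before and after the update and its direction changes.

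Adding a circuit raises each of $z_{LP}$ and $z_{RLP}$ by an amount between $0$ and $1$. We use the following notation.

- $A_e$ : the load of link $e$ when all free circuits go clockwise, and $A^*=\max_e A_e$,
- $C(e,f)$ : the number of free circuits covering both $e$ and $f$,
- $D(e,f)=A_e+A_f-2C(e,f)$, and $Z=\max_{e\le f}D(e,f)$,
- $\|g\|=\sum_{e\in E}|g_e-g_{e-1}|$ for $g\in\mathbb R^E$, where $g_{-1}=0$.

A *suffix* is a set $\{a,\dots,n-1\}$. An integer vector $g$ is a sum of $\|g\|$ signed indicator vectors of suffixes. The indicator vector of an interval has norm at most $2$, and that of a path of the ring has norm at most $3$.

Suppose that a set $Y$ of free circuits goes counter-clockwise, and that $y_e$ of them cover $e$. Then the load of $e$ is

$$
A_e+|Y|-2y_e. \tag{1}
$$

Since $y_e+y_f\le|Y|+C(e,f)$, the loads of $e$ and $f$ add up to at least $D(e,f)$. The same holds for fractional routings, so $z_{LP}\ge Z/2$.

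Fix once and for all a priority order on the possible free circuits, in which a larger end node $d_k$ always means a higher priority.

**Definition 2** Let $t\in\mathbb Z$ and $\rho\in\mathbb Z^E$. Put $\sigma_{-1}=0$ and

$$
\sigma_e=\max\{0,\ \min\{t,\ \max_{i\le e}\rho_i\}\}.
$$

The *sweep* for $(t,\rho)$ starts with a pool containing a sufficiently large, totally ordered supply of dummy items. Dummies cover no link and rank below all circuits. In step $e=0,\dots,n-1$, the free circuits with $o_k=e$ enter the pool. Then $\sigma_e-\sigma_{e-1}$ items are drawn from it, highest priority first. The drawn circuits go counter-clockwise, and the other free circuits go clockwise.

Reducing a ring problem to an interval problem by fixing one parameter is a familiar device; see, for example, Wilfong and Winkler [13]. The static consequences of the next proposition are also known. What we need from it is the freedom to choose the vector $J$, and the fact that $J$ appears only once in condition $iii)$.

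**Proposition 1** Let $z,t$ be integers and let $J\in\mathbb Z^E$ be nonnegative. Suppose that

- $i)$ $A^*-z\le t\le A^*-z+1$,
- $ii)$ $\rho_e=(A_e+t-z+J_e)/2$ is an integer for every $e$,
- $iii)$ $D(e,f)+J_e\le 2z$ for all $e\le f$.

Then the sweep for $(t,\rho)$ gives a routing of load at most $z$.

**Proof.** If $t\le0$, nothing is drawn and the load is $A^*\le z$. Let $t\ge1$, and choose $p$ with $A_p=A^*$. By $i)$, $\rho_p\ge t-1/2$, and so $\sigma_p=t$. Hence exactly $t$ items are drawn, all by the end of step $p$. Let $y_f$ be the number of drawn items covering $f$, and put $\lambda_f=A_f+t-2y_f$.

We first show that $\lambda_f\le z$ whenever $\sigma_f=t$. If all drawn items cover $f$, then $\lambda_f=A_f-t\le z$. Otherwise, consider the last drawn item that does not cover $f$. It is drawn in some step $e\le f$, and it is a dummy or has $d_k\le f$. By the priority rule, the $C(e,f)$ circuits covering $e$ and $f$ were all drawn before it. The $t-\sigma_e$ items drawn after step $e$ also cover $f$. Moreover $\sigma_e>\sigma_{e-1}$, which implies $\sigma_e\le\rho_e$. Therefore $y_f\ge C(e,f)+t-\rho_e$, and

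$$
\lambda_f\le A_f-2C(e,f)-t+2\rho_e=D(e,f)+J_e-z\le z .
$$

Taking $f=p$ gives $2y_p\ge A^*+t-z\ge2t-1$. So every drawn item covers $p$. In particular no dummy is drawn, and by (1), $\lambda_f$ is the load of $f$ for every $f$.

Finally, let $\sigma_f<t$, so that $f<p$ and $\sigma_f\ge\rho_f$. Every circuit drawn by the end of step $f$ has $o_k\le f$ and covers $p$, so it covers $f$. Hence $y_f\ge\rho_f$ and $\lambda_f\le z-J_f\le z$. □

The sweep is stable with respect to the norm $\|\cdot\|$.

**Proposition 2** Consider the sweep for $(t,\rho)$ on a set of free circuits, and the sweep for $(t',\rho')$ on the same set with $s$ circuits added. At most

$$
2\|\rho'-\rho\|+|t'-t|+s
$$

of the common circuits receive different directions.

**Proof.** See Appendix. □

**Theorem 1** There is a rule that assigns to every instance a half-integral optimal solution of the LP relaxation, such that any update changes the direction of at most seven units of existing traffic.

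**Proof.** Replace every circuit by two copies, each representing half a unit. This doubles $A$ and $D$. Apply Proposition 1 to the doubled instance with $z=Z$ and $J=0$. In terms of the original data,

$$
t=2A^*-Z,\qquad \rho_e=A_e+A^*-Z .
$$

All three conditions hold. We obtain a half-integral routing of load at most $Z/2$. It is therefore optimal, and $z_{LP}=Z/2$.

By symmetry it suffices to consider an addition. The vector $A$ increases by the indicator of a path, $A^*$ increases by $0$ or $1$, and $Z$ increases by $0$, $1$ or $2$. So $\|\rho'-\rho\|\le5$, $|t'-t|\le2$ and $s\le2$. By Proposition 2, at most $14$ half-units change direction. □

Without doubling, condition $ii)$ forces $J$ to follow the parity of $A$. An update can change this parity on a long path. Can $J$ follow it while changing little in norm? In the next section we show how spare capacity makes this possible.

## 3. A Stabilized Integer Routing

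Call a link *critical* if it belongs to a pair $e\le f$ with $D(e,f)=Z$. Let $q$ be the first critical link, and define $\pi\in\{0,1\}^E$ by

$$
\pi_e\equiv A_e-A_q\pmod 2 .
$$

**Remark 1** If $z_{RLP}=Z/2$, then $\pi_e=0$ for every critical link $e$. Indeed, all critical links then have load exactly $Z/2$ in an optimal routing, so by (1) their values $A_e$ have the same parity. This is the parity obstruction behind (LP′); compare [8, Proposition 5].

**Remark 2** Modulo $2$, an update changes $\pi$ by the indicator of a path plus a constant vector. So the new $\pi$ arises from the old one by complementing at most three suffixes.

**Definition 3** A *$w$-lift* of $\pi$ is a vector $J\in\{0,\dots,w\}^E$ with $J_e\equiv\pi_e\pmod2$ for all $e$. The *routing of $J$* is the result of the sweep in Proposition 1, where $z=z_w$ and $t$ is the member of $\{A^*-z,\,A^*-z+1\}$ with $t\equiv z-A_q\pmod 2$.

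**Proposition 3** The routing of any $w$-lift has load at most $z_w$. If $J$ and $J'$ are $w$-lifts for the instances before and after an update, then passing from one routing to the other reroutes at most $\|J'-J\|+9$ circuits.

**Proof.** Conditions $i)$ and $ii)$ of Proposition 1 hold by construction. Condition $iii)$ is clear if $2z_w\ge Z+w$. This inequality holds unless $w$ is odd and $z_{RLP}=Z/2$.

In that remaining case, $2z_w=Z+w-1$. If $e$ is not critical, then $D(e,f)\le Z-1$ and $J_e\le w$. If $e$ is critical, then $J_e$ is even by Remark 1, so $J_e\le w-1$. Thus $iii)$ holds here too.

When a circuit is added, $A^*$ and $z=z_w$ each increase by $0$ or $1$. Hence $|t'-t|\le2$, and

$$
2\|\rho'-\rho\|\le\|A'-A\|+|t'-t|+|z'-z|+\|J'-J\|\le6+\|J'-J\|.
$$

Now apply Proposition 2 with $s\le1$. Removals are symmetric. □

It remains to choose the lift. We use a block decomposition of the kind common in data structures for partial sums. Let $B=\lceil n^{1/w}\rceil$ and $e(i)=B^i\lfloor e/B^i\rfloor$. Define

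$$
J_e(\pi)=\pi_{e(w-1)}+\sum_{i=1}^{w-1}\bigl|\pi_{e(i-1)}-\pi_{e(i)}\bigr| . \tag{2}
$$

**Proposition 4** $J(\pi)$ is a $w$-lift of $\pi$. Complementing a suffix of $\pi$ changes $J(\pi)$ by a vector of norm at most $2wB$.

**Proof.** See Appendix. □

**Theorem 2** For every $w\ge1$ there is a rule that assigns to every instance an integer routing of load at most $z_w$, such that any update reroutes at most $6w\lceil n^{1/w}\rceil+9$ circuits.

**Proof.** Use the routing of the lift (2). By Remark 2 and Proposition 4, an update changes this lift by at most $6wB$ in norm. The claim follows from Proposition 3. □

The bound does not depend on the number of commodities or on the size of the demands. It never falls below order $\log n$, however. To go lower, we let the lift depend on the past. We use local search with a quadratic potential, as Gupta et al. [4] do for edge orientation. Put $h=\lceil\log_2n\rceil+1$.

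**Proposition 5** Let $\pi$ start at $0$ and undergo a sequence of suffix complementations. An $8h^2$-lift of $\pi$ can be maintained online so that the norms of its changes sum to at most $7/2$ times the number of complementations.

**Proof.** See Appendix. □

**Theorem 3** Starting from the empty ring, an integer routing of load at most $\lceil z_{LP}\rceil+4h^2$ can be maintained online with at most $20$ reroutings per update on average.

**Proof.** Take $w=8h^2$. By Remark 2 and Propositions 3 and 5, the average is at most $9+3\cdot 7/2<20$. □

## 4. A Matching Lower Bound

Let $n\ge6$, and let $N=2^\nu$ satisfy $n/12<N\le n/6$. For $j=1,\dots,3N$, let circuit $j$ be a free circuit between nodes $j$ and $j+3N$. These circuits cross pairwise.

For each *site* $a\in\{0,\dots,N-1\}$, call circuit $2a+1$ its *early* circuit and circuit $2a+2$ its *late* circuit. The last $N$ circuits are *padding*. Let $\mathrm{rev}(\tau)$ be the number obtained by reversing the $\nu$ binary digits of $\tau$. This is the van der Corput order, which also appears in dynamic lower bounds such as [9].

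**Definition 4** The sequence $\Sigma_n$ starts from the empty ring and adds all early circuits. It then performs rounds $\tau=0,\dots,N-1$. Round $\tau$ adds one padding circuit, followed by the late circuit of site $\mathrm{rev}(\tau)$.

Fix $w\ge1$. Choose any integer routing of load at most $z_w$ after each of the $3N$ updates. Let $R$ be the average number of reroutings per update, and put $\mu=1+3R$. The late arrivals and the reroutings together form $\mu N$ *events*.

Consider the two moments just before and just after the padding circuit of round $\tau$ is added. At one of them, the number $m$ of circuits present has the parity of $w$. We call the routing at that moment *state $\tau$*.

As in Schrijver, Seymour and Winkler [10], we describe a routing of crossing circuits by a walk. Let $s_j$ be $1$, $-1$ or $0$ according as circuit $j$ is clockwise, counter-clockwise or absent. Put $S_j=s_1+\dots+s_j$ for $0\le j\le 3N$.

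**Proposition 6** In every state, $\max_jS_j-\min_jS_j\le w$.

**Proof.** Let $0\le j\le3N$. Circuit $i$ covers link $j$ exactly when $i\le j$, and it covers link $j+3N$ (modulo $n$) exactly when $i>j$. So these two links have loads

$$
m/2\pm(S_j-S_{3N}/2).
$$

Any remaining link has the same load as link $0$. Splitting every circuit evenly shows that $z_{LP}=m/2$. For odd $m$, alternating signs show that $z_{RLP}=(m+1)/2$. Since $m\equiv w\pmod 2$, we get $z_w=(m+w)/2$. Hence $|S_j-S_{3N}/2|\le w/2$ for all $j$. □

We now examine the walk at several scales. Let $L\le B$ be powers of two, and let $H$ be an integer with $B^H\le N$. These parameters will be chosen later; $B$ is unrelated to the one in section 3.

For $0\le i\le H$, divide the sites into $B^i$ equal intervals, the *blocks of depth $i$*. For a block $U=\{a,\dots,a'\}$ and a given state, let $\mathrm{top}(U)$ be the maximum of $S_j$ over $2a\le j\le2a'+2$. Let the *width* $\omega(U)$ be this maximum minus the corresponding minimum. Because of the early circuits and Proposition 6,

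$$
1\le\omega(U)\le w .
$$

A block of depth $i<H$ has $B$ *children* of depth $i+1$, and it is at least as wide as each of them. We group the children into $L$ *parts*, each consisting of $B/L$ consecutive children.

Fix a depth $i<H$ and put $P=B^i$. Divide $\{0,\dots,N-1\}$ into *windows* of $LP$ consecutive numbers. Let $U$ be a block of depth $i$ and let $W$ be a window. The leading bits of $\mathrm{rev}(\tau)$ are the trailing bits of $\tau$. So exactly $L$ rounds $\tau_1<\dots<\tau_L$ of $W$ add a late circuit to $U$. They are spaced $P$ apart, and they add one circuit to each part of $U$. For $1\le g<L$, the *period*

$$
T_g=\{\tau_g+1,\dots,\tau_{g+1}\}\subseteq W
$$

consists of $P$ states, in all of which the same circuits of $U$ are present.

A child of $U$ is *quiet* in $W$ if the values $s_j$ of its circuits are the same in all states of $W$. The width of a quiet child is constant on $W$. Let $F(U,W)$ be the number of children that are not quiet.

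**Remark 3** At each depth $i<H$, the average of $F(U,W)$ is at most $L\mu$. Indeed, there are $N/L$ pairs $(U,W)$. Each child that is not quiet in a window accounts for an event, and distinct choices of child and window account for distinct events.

The next proposition shows that one arrival between two quiet children forces extra width, whatever happens to the circuits between them.

**Proposition 7** Let $X$ and $X'$ be children of $U$ that are quiet in $W$. Suppose that the late circuit of round $\tau_g$, where $2\le g\le L-1$, lies in a child strictly between them. Then, throughout at least one of the periods $T_{g-1}$ and $T_g$,

$$
\omega(U)\ge\min\{\omega(X),\omega(X')\}+1 .
$$

**Proof.** Let $a<a'$ be the first sites of $X$ and $X'$. Since both children are quiet, $\mathrm{top}(X)-S_{2a}$ and $\mathrm{top}(X')-S_{2a'}$ are constant on $W$. The difference $S_{2a'}-S_{2a}$ has the parity of the number of circuits present at sites $a,\dots,a'-1$. This number is constant on each period, and it increases by one from $T_{g-1}$ to $T_g$.

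Hence $\mathrm{top}(X')-\mathrm{top}(X)$ is odd, and so nonzero, throughout one of these two periods. In each such state, $U$ is strictly wider than the child with the lower top. □

**Theorem 4** Let $n\ge6$ and $w\ge1$. Suppose that an integer routing of load at most $z_w$ is chosen after each update of $\Sigma_n$, with full knowledge of the sequence. Then the average number $R$ of reroutings per update satisfies

$$
i)\quad R+1\ge 4^{-w-6}\,n^{1/w},\qquad\qquad ii)\quad R+1\ge 2^{-8}\,n^{1/(32w)} .
$$

**Proof.** $i)$ Take $H=w$, $B=2^{\lfloor\nu/w\rfloor}$ and $L=2^{w+3}$. We claim that

$$
\mu\ge 2^{-2w-4}B. \tag{3}
$$

This is trivial if $B<L$, so assume $B\ge L$. Call a block of depth $i$ *wide* in a state if its width is at least $w+1-i$. Let $\alpha_i$ be the fraction of pairs (block of depth $i$, state) in which the block is wide. Then $\alpha_w=1$ and $\alpha_0=0$.

Fix a block $U$ of depth $i<w$ and a window $W$. Let $Q$ be the number of children that are quiet and wide in $W$. They meet at least $QL/B$ parts. So at least $QL/B-2$ parts lie strictly between the first and the last of these children. Discarding $g=1$ and $g=L$, we can apply Proposition 7 to these two children for at least $QL/B-4$ values of $g$.

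A period serves at most two values of $g$, and each period is a fraction $1/L$ of $W$. Therefore $U$ is wide in at least a fraction $Q/(2B)-2/L$ of the states of $W$. On the other hand, among the pairs (child of $U$, state of $W$), the fraction in which the child is wide is at most $(Q+F(U,W))/B$. Averaging over $(U,W)$ and using Remark 3, we obtain

$$
\alpha_i\ge\frac{\alpha_{i+1}}2-\frac{L\mu}{2B}-\frac2L .
$$

Iterating gives $0=\alpha_0\ge2^{-w}-L\mu/B-4/L$. With $L=2^{w+3}$, this is (3). Finally, $R+1\ge\mu/3$ and $B\ge N^{1/w}/2\ge n^{1/w}/24$, which proves $i)$.

$ii)$ Take $L=8$, let $B$ be the least power of two with $B\ge32\mu$, and put $H=\lfloor\log_BN\rfloor$. Let $\bar\omega_i$ be the mean width of the blocks of depth $i$ over all states.

Fix a block $U$ of depth $i<H$ and a window $W$. Pair each child in the first half of $U$ with the child $B/2$ places later. Three whole parts lie between the members of a pair. So Proposition 7 applies to every pair of quiet children, and there are at least $B/2-F(U,W)$ such pairs.

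For each of them, $U$ is strictly wider than one of the two children during an eighth of $W$. Since $U$ is never narrower than a child, Remark 3 yields

$$
\bar\omega_i-\bar\omega_{i+1}\ge\frac{B/2-8\mu}{8B}\ge\frac1{32}.
$$

Hence $w\ge\bar\omega_0\ge1+H/32$, and so $\log_BN<H+1\le32w$. It follows that $64\mu>B>N^{1/(32w)}$. With $R+1\ge\mu/3$ and $N>n/12$, this proves $ii)$. □

Theorems 2 and 4 give the order $\Theta(n^{1/w})$ for every fixed $w$. Since $\Sigma_n$ is fixed in advance, randomization and lookahead cannot improve it.

The two theorems also cover growing spare capacity. Let $n$ be large and $(\log_2n)^2\le R\le n$. Then the least $w$ that can be maintained with $R$ reroutings per update is $\Theta(\log n/\log R)$. For the upper bound, take $w=\lceil3\log n/\log R\rceil$ in Theorem 2, which gives $O(R^{5/6})$ reroutings. The lower bound is Theorem 4 $ii)$.

## 5. Concluding Remarks

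The instability of optimal ring routings is caused by integrality. The LP optimum can be followed at constant cost, whereas following the integer optimum costs $\Theta(n)$ reroutings per update. Each further unit of capacity, up to any fixed number, raises the denominator of the exponent by two. The rule of Theorem 2, which attains these bounds, is as follows.

**Algorithm A** (for a given $w\ge1$):

**Step 1:** Compute $A$, $Z$ and the first critical link $q$. Set $z=z_w$, using $z_{LP}=Z/2$ for even $w$ and the program (LP′) of [8] for odd $w$.

**Step 2:** Set $\pi_e=(A_e-A_q)\bmod2$, and compute $J$ by (2).

**Step 3:** Choose $t\in\{A^*-z,\,A^*-z+1\}$ with $t\equiv z-A_q\pmod2$, and set $\rho_e=(A_e+t-z+J_e)/2$.

**Step 4:** Perform the sweep for $(t,\rho)$.

If circuits of the same commodity have consecutive priorities, they can be drawn in batches, and the algorithm runs in polynomial time. It keeps no record of earlier routings. So two traffic scenarios that differ by $\delta$ updates can be solved independently, and the results differ in at most $\delta(6w\lceil n^{1/w}\rceil+9)$ common circuits.

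One range remains open. For a sufficiently large constant average number of reroutings, Theorems 3 and 4 place the spare capacity needed between $\Omega(\log n)$ and $O(\log^2n)$. We have not determined its exact order.

## References

[1] E. Akbas and S. Sra: Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785 (2026).

[2] B. Awerbuch, Y. Azar, S. Plotkin, and O. Waarts: Competitive routing of virtual circuits with unknown duration. *Journal of Computer and System Sciences*, **62** (2001), 385–397.

[3] A. Frank: Edge-disjoint paths in planar graphs. *Journal of Combinatorial Theory, Series B*, **39** (1985), 164–178.

[4] A. Gupta, V. Gurunathan, R. Krishnaswamy, A. Kumar, and S. Singla: Online discrepancy with recourse for vectors and graphs. *Proceedings of SODA* (2022); arXiv:2111.06308.

[5] J.T. Havill and K.R. Hutson: Optimal online ring routing. *Networks*, **57** (2011), 187–197.

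[6] Y.S. Myung: An efficient algorithm for the ring loading problem with integer demand splitting. *SIAM Journal on Discrete Mathematics*, **14** (2001), 291–298.

[7] H. Okamura and P.D. Seymour: Multicommodity flows in planar graphs. *Journal of Combinatorial Theory, Series B*, **31** (1981), 75–81.

[8] K. Park, K. Lee, and S. Park: An LP-based approach to the ring loading problem with integer demand splitting. *Journal of the Operations Research Society of Japan*, **52** (2009), 35–45.

[9] M. Pătraşcu and E.D. Demaine: Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing*, **35** (2006), 932–963.

[10] A. Schrijver, P. Seymour, and P. Winkler: The ring loading problem. *SIAM Journal on Discrete Mathematics*, **11** (1998), 1–14.

[11] R. Vachani, A. Shulman, P. Kubat, and J. Ward: Multicommodity flows in ring networks. *INFORMS Journal on Computing*, **8** (1996), 235–242.

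[12] B.F. Wang: Linear time algorithms for the ring loading problem with demand splitting. *Journal of Algorithms*, **54** (2005), 45–57.

[13] G. Wilfong and P. Winkler: Ring routing and wavelength translation. *Proceedings of SODA* (1998), 333–341.

## Appendix

**Proof of Proposition 2.** We first show that

$$
\|\sigma'-\sigma\|\le2\|\rho'-\rho\|+|t'-t|. \tag{4}
$$

By the triangle inequality and symmetry, it is enough to treat two elementary changes. Let $M_e=\max_{i\le e}\rho_i$, which is nondecreasing in $e$.

Suppose that $\rho$ is increased by one on $\{a,\dots,n-1\}$. Then $M_e$ increases by one exactly when $e\ge a$ and $\max_{a\le i\le e}\rho_i\ge\max_{i<a}\rho_i$, where an empty maximum is $-\infty$. These links form a suffix, possibly empty. The value $\sigma_e$ increases by one exactly when, in addition, $0\le M_e<t$. So $\sigma'-\sigma$ is the indicator of an interval and has norm at most $2$.

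Suppose instead that $t$ is increased by one. Then $\sigma_e$ increases by one exactly when $0\le t<M_e$. These links form a suffix, possibly empty. This proves (4).

A sweep is a sequence of entries and draws, with $\sigma_e-\sigma_{e-1}$ draws in step $e$. So the second sweep arises from the first by inserting $s$ entries and by inserting or deleting $\|\sigma'-\sigma\|$ draws. It suffices to show that each of these modifications changes the direction of at most one common circuit.

Suppose that one pool consists of another pool and one extra item. This relation is preserved when the same item enters both. It is also preserved when a draw is made from both. Indeed, either the same item leaves both pools, or the extra item leaves the larger pool and the item drawn from the smaller pool becomes the new extra item.

Consequently, after one inserted draw or one inserted entry, the final pools differ in exactly one item. A common circuit goes clockwise exactly when it is in the final pool, so at most one of them changes direction. □

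**Proof of Proposition 4.** The right-hand side of (2) has $w$ terms, each equal to $0$ or $1$. Modulo $2$ it telescopes to $\pi_{e(0)}=\pi_e$. So $J(\pi)$ is a $w$-lift.

Complement $\pi$ on $\{a,\dots,n-1\}$. Since $B^w\ge n$, the links can be divided into at most $B$ intervals on each of which $e(w-1)$ is constant. The change of the first term is therefore a sum of at most $B$ signed indicators of intervals.

The $i$th term of the sum changes only if $e(i)<a\le e(i-1)$. This forces $\lfloor e/B^i\rfloor=\lfloor a/B^i\rfloor$. The links with this property form at most $B$ intervals, on each of which $e(i-1)$ and $e(i)$ are constant. So this change is also a sum of at most $B$ signed indicators of intervals.

Each of the $w$ terms thus changes by at most $2B$ in norm. □

**Proof of Proposition 5.** Put $\pi_{-1}=0$. We maintain numbers $\xi_a$, equal to $\pm1$ if $a\in E$ and $\pi_a\ne\pi_{a-1}$, and equal to $0$ otherwise. Set

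$$
J_e=4h^2+\sum_{a\le e}\xi_a .
$$

Then $J_e\equiv\pi_e\pmod2$. For the dyadic intervals $I$ of $\{0,\dots,2^{h-1}-1\}$, define

$$
\xi(I)=\sum_{a\in I}\xi_a,\qquad \psi(I)=\sum_{I'\supseteq I}\xi(I'),\qquad \Phi=\sum_I\xi(I)^2 ,
$$

where $I'$ also ranges over dyadic intervals. Each point lies in $h$ of these intervals. So adding $\varepsilon$ to $\xi_a$ changes $\Phi$ by $2\varepsilon\psi(\{a\})+\varepsilon^2h$.

Complementing the suffix that starts at $a$ changes $\xi_a$ from $0$ to $1$, or from $\pm1$ to $0$. After this, as long as some $b$ has $\xi_b\psi(\{b\})\ge2h$, we reverse the sign of $\xi_b$. Each reversal lowers $\Phi$ by at least $4h$, so the process stops.

When it stops, $|\psi(I)|<2h$ for all $I$. Suppose to the contrary that $\max_I\psi(I)\ge2h$, and take an inclusion-maximal $I$ attaining the maximum. Then $\xi(I)>0$. If $I$ were not a single point, one of its halves would have a positive sum and hence a larger value of $\psi$. So $I=\{b\}$ with $\xi_b=1$, and a further reversal is possible, a contradiction. The minimum is treated symmetrically.

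It follows that $|\xi(I)|<4h$ for all $I$. Every prefix is a disjoint union of at most $h$ dyadic intervals, so $0\le J_e\le8h^2$.

The bound on $\psi$ also shows that a complementation raises $\Phi$ by at most $5h$ before the reversals begin. Since $\Phi$ starts at $0$ and is nonnegative, the number of reversals is at most $5/4$ times the number of complementations. A complementation changes $J$ by $1$ in norm, and a reversal changes it by $2$. The average total is therefore at most $1+2\cdot5/4=7/2$. □
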